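# Importance-Weighted Offline Learning with Local Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline policy optimization in stochastic contextual bandits with a finite policy class, no reward model and no uniform coverage. Existing regret bounds for this setting scale with the coverage of the entire comparator policy. We show that coverage matters only where the comparator disagrees with its close rivals. Our algorithm needs no tuning, returns a member of the class, and makes $O(\log n)$ parallel calls to a classification oracle on $n$ samples. Up to constants, its guarantee implies the implicit-exploration bound of Gabbianelli, Neu and Papini for all smoothing parameters at once. It also implies the variance bound of Ryu et al. with the $\log n$ factor removed, up to an additive $\log(|\Pi|/\delta)/n$ term. For stochastic classes this last bound needs more than a classification oracle, which we show is unavoidable. Under a margin condition, local coverage turns the $n^{-1/2}$ rate of these results into minimax-optimal rates as fast as $1/n$. Finally, we determine the price of adapting to an unknown coverage ratio in $[1,\bar C]$ with $k$ adaptive oracle calls: it is a factor $\Theta(\bar C^{1/(4k)})$.

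## 1 Introduction

In offline policy optimization, a learner must choose a decision rule from records produced by another decision rule. Importance weighting gives unbiased value estimates without a model of the rewards. These estimates are unreliable for policies that use rarely logged actions, and since Swaminathan and Joachims (2015) the usual remedy has been to bias them downwards.

Gabbianelli, Neu and Papini (2024) showed that the implicit exploration (IX) estimator of Kocák et al. (2014) and Neu (2015) supplies all the pessimism that is needed. Their regret bound depends only on a smoothed coverage ratio of the comparator. Sakhi et al. (2024) replaced this ratio by a smoothed second moment. Ryu et al. (2025) replaced it by a variance and removed the need for tuning, at the price of enumerating the class. All three quantities are *global*: they charge for every action of the comparator, including actions on which all reasonable policies agree.

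Our main result replaces them by a *local* coverage ratio. It counts only the probability that the comparator assigns to an action in excess of a rival, and only for rivals of competitive value. The best amount of smoothing for this ratio can be polynomially larger than the best amount for the global one. We adapt to it by maximizing a smoothed estimate at several levels and making one pass through the maximizers.

This yields minimax-optimal fast rates under a margin condition, assuming only a moment bound on the inverse propensities of the optimal policy. We also prove that the logarithmic number of oracle calls is necessary. Gabbianelli et al. asked whether there is an inherent tradeoff between oracle efficiency and adaptation to the coverage. There is, and we determine it up to constants for every budget of calls.

Fast rates through localization are classical in classification (Tsybakov, 2004; Massart and Nédélec, 2006). In policy learning, Kitagawa and Tetenov (2018) and Bibaut et al. (2021) obtained them when all policies have controlled importance weights. Girard et al. (2026) and Haddouche and Sakhi (2026) obtain faster rates without uniform coverage by redeploying the learned policy, so that the logging policy approaches the optimum. Here the logging policy is fixed, and competing policies may use actions that it never takes.

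## 2 Preliminaries

The data are $n$ independent copies $Z_t=(X_t,A_t,R_t)$ of $Z=(X,A,R)$. The context $X$ has an unknown law. The action $A$ is drawn from a known behavior policy $\mu(\cdot|X)$ on a finite set. The reward $R\in[0,1]$ has conditional mean $r(X,A)$. We allow $\mu(a|x)=0$, and call a policy *supported* if it never uses such actions.

The value of a policy is $v(\pi)=\mathbb E\sum_a\pi(a|X)r(X,a)$. The regret of an output $\hat\pi$ against a comparator $\pi^*$ in the finite class $\Pi$ is
$$\mathfrak R_n(\pi^*)=v(\pi^*)-v(\hat\pi).$$
A cost-sensitive classification (CSC) oracle receives finitely many contexts $x_t$ with real gain vectors $g_t$. It returns a maximizer over $\Pi$ of $\sum_t\sum_a\pi(a|x_t)g_t(a)$. Throughout, $\delta\in(0,1)$ and
$$L=\log(8|\Pi|^2/\delta),$$
where $|\Pi|$ may be replaced by any upper bound. The notation $O(\cdot)$ hides only universal constants.

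## 3 Pessimism with global coverage

Define the coverage ratio and its smoothed version by
$$C(\pi)=\mathbb E\sum_a\frac{\pi(a|X)}{\mu(a|X)},\qquad C_\gamma(\pi)=\mathbb E\sum_a\frac{\pi(a|X)\,r(X,a)}{\mu(a|X)+\gamma}.$$
Wang et al. (2024) bounded the regret of a one-call algorithm in terms of $C(\pi^*)$, assuming propensities bounded away from zero. Theorem 1 of Gabbianelli et al. (2024) drops that assumption. For a parameter $\gamma$ chosen in advance, their one-call algorithm satisfies, with probability $1-\delta$,
$$\mathfrak R_n(\pi^*)\le\frac{\log(2|\Pi|/\delta)}{\gamma n}+2\gamma C_\gamma(\pi^*).\tag{1}$$

Now let $\pi^*$ be supported and write $Y^*=\pi^*(A|X)R/\mu(A|X)$. The logarithmic smoothing method of Sakhi et al. (2024) achieves
$$\mathfrak R_n(\pi^*)\le\frac{2\log(2|\Pi|/\delta)}{\gamma n}+\gamma\,\mathbb E\frac{(Y^*)^2}{1+\gamma Y^*}.\tag{2}$$
Ryu et al. (2025) compute a betting-based lower confidence bound for every policy. With $F=\log(n|\Pi|/\delta)$, they obtain
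$$\mathfrak R_n(\pi^*)=O\left(\sqrt{\frac{\operatorname{Var}(Y^*)F}{n}}+\frac{v(\pi^*)F}{n}\right),\tag{3}$$
together with a refinement in which the variance is smoothed.

Unless $Y^*$ is nearly constant, none of these bounds decays faster than $n^{-1/2}$. The reason is that each proof estimates $v(\pi^*)$. Choosing a policy only requires estimating differences of values, and the shared part of two policies cancels in a difference.

## 4 Pessimism where policies disagree

Let $U$ be uniform on $(0,1]$ and independent of $Z$. We treat two versions of the importance-weighted reward together:
$$Y_\pi=\frac{\mathbb 1\{U\le\pi(A|X)\}\,R}{\mu(A|X)}\quad\text{(linear)},\qquad Y_\pi=\frac{\pi(A|X)\,R}{\mu(A|X)}\quad\text{(direct)}.$$
Write $\mathbb E_n$ for the average over the data with $U$ integrated out. Our estimator is $\tilde v_\gamma(\pi)=\mathbb E_n[Y_\pi/(1+\gamma Y_\pi)]$. In the two versions it equals
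$$\frac1n\sum_{t}\frac{\pi(A_t|X_t)R_t}{\mu(A_t|X_t)+\gamma R_t}\qquad\text{and}\qquad\frac1n\sum_{t}\frac{\pi(A_t|X_t)R_t}{\mu(A_t|X_t)+\gamma\pi(A_t|X_t)R_t}.$$
The linear version is maximized by one CSC call, and it is the IX estimator when rewards are binary. The direct version occurs inside a proof of Gabbianelli et al. (2024) and resembles the harmonic weights of Metelli et al. (2021). The two coincide for deterministic policies.

For a center $b\ge0$, let $h_{\gamma,b}(y)=(y-b)^2/(1+\gamma y)$. For policies $\pi,\pi'$, let $\bar Y$ be the median of the three numbers $Y_\pi,Y_{\pi'},b$. The *coverage of $\pi$ relative to $\pi'$* is
$$C_{\gamma,b}(\pi,\pi')=\mathbb E\big[h_{\gamma,b}(Y_\pi)-h_{\gamma,b}(\bar Y)\big]+\frac{u(\pi,\pi')}{\gamma},$$
where
$$u(\pi,\pi')=\mathbb E\sum_{a:\,\mu(a|X)=0}\big(\pi(a|X)-\pi'(a|X)\big)_+r(X,a)$$
accounts for actions that are never logged. The case to keep in mind is the linear version with $b=0$. Since $s^2/(\mu+\gamma s)\le s/(\mu+\gamma)$ for $s\in[0,1]$, it satisfies
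$$C_{\gamma,0}(\pi,\pi')\le\mathbb E\sum_a\frac{\big(\pi(a|X)-\pi'(a|X)\big)_+\,r(X,a)}{\mu(a|X)+\gamma}.\tag{4}$$
Shared actions cost nothing in (4). Actions favored by $\pi'$ also cost nothing, however poorly they are covered.

The *local coverage ratio* of a comparator is
$$C^{\rm loc}_{\gamma,b}(\pi^*)=\max\Big\{C_{\gamma,b}(\pi^*,\pi):\ \pi\in\Pi,\ \ v(\pi^*)-v(\pi)\le4\gamma C_{\gamma,b}(\pi^*,\pi)\Big\}.$$
We call the policies in this maximum the *rivals* of $\pi^*$. They always include $\pi^*$ itself.

Our algorithm, **PIWO-LC** (pessimistic importance-weighted offline learning with local coverage), takes positive levels $\gamma_1,\dots,\gamma_k$ with $\gamma_{j+1}\le\gamma_j/4$. Set $\tau_j=4L/(\gamma_jn)$.

1. For each $j$, compute $\pi_j\in\arg\max_{\pi\in\Pi}\tilde v_{\gamma_j}(\pi)$.
2. Set $\hat\pi_1=\pi_1$. For $j=2,\dots,k$, set $\hat\pi_j=\pi_j$ if $\tilde v_{\gamma_j}(\pi_j)>\tilde v_{\gamma_j}(\hat\pi_{j-1})+8\tau_j$, and $\hat\pi_j=\hat\pi_{j-1}$ otherwise.
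3. Return $\hat\pi_k$.

Step 2 is in the spirit of the method of Lepski (1990), which Su et al. (2020) applied to off-policy evaluation. The algorithm does not use the center $b$.

**Theorem 1.** *In either version, with probability at least $1-\delta$, PIWO-LC satisfies for all $\pi^*\in\Pi$*
$$\mathfrak R_n(\pi^*)\le\min_{\gamma\in\{\gamma_1,\dots,\gamma_k\}}\ \inf_{0\le b\le1/(2\gamma)}\ \max\left\{\frac{160L}{\gamma n},\ 16\gamma\,C^{\rm loc}_{\gamma,b}(\pi^*)\right\}.$$
*In particular, take the full grid $\gamma_j=4^{1-j}\gamma_1$, stopped at the first $k$ with $\gamma_k\le L/n$. Then*
$$\mathfrak R_n(\pi^*)\le\inf_{0<\gamma\le\gamma_1}\ \inf_{0\le b\le1/(2\gamma)}\ \max\left\{\frac{640L}{\gamma n},\ 16\gamma\,C^{\rm loc}_{\gamma,b}(\pi^*)\right\}.\tag{5}$$

Our default is the full grid with $\gamma_1=1/2$, which has $O(\log n)$ levels. The bounds of Section 3 follow from (5) by discarding the localization, that is, by dropping the term $-h_{\gamma,b}(\bar Y)$.

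- In either version, $C^{\rm loc}_{\gamma,0}(\pi^*)\le C_\gamma(\pi^*)$. For $\gamma>1/2$ we have $\mathfrak R_n(\pi^*)\le v(\pi^*)\le3\gamma C_\gamma(\pi^*)$. So the default algorithm attains (1), up to a constant, with the best $\gamma>0$ for each comparator.
- In the direct version, $b=0$ gives (2), up to a constant, with the best $\gamma\le\gamma_1$.
- In the direct version with $\pi^*$ supported, $b=v(\pi^*)$ gives $C^{\rm loc}_{\gamma,b}(\pi^*)\le\mathbb E h_{\gamma,b}(Y^*)\le\operatorname{Var}(Y^*)$. The middle quantity is, after rescaling, the smoothed variance of Ryu et al. Optimizing $\gamma$ yields
$$\mathfrak R_n(\pi^*)=O\left(\sqrt{\frac{\operatorname{Var}(Y^*)L}{n}}+\Big(v(\pi^*)+\frac1{\gamma_1}\Big)\frac Ln\right).\tag{6}$$

The bound (6) has no $\log n$ factor, and it is oracle-efficient for deterministic classes. Its extra term $1/\gamma_1$ shrinks fourfold with each additional level, at no statistical cost. Section 5 shows what is gained by keeping the localization.

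The proof splits each comparison into two one-sided parts. Fix $b$ and define
$$\psi_\gamma(y)=y-b-\gamma h_{\gamma,b}(y)=(1+\gamma b)^2\left(\frac y{1+\gamma y}-\frac b{1+\gamma b}\right).\tag{7}$$
The second form shows that centering changes the score by an increasing affine map. This is why one algorithm serves every $b$. Put
$$V(\pi,\pi')=\mathbb E[Y_\pi-\bar Y]+u(\pi,\pi'),\qquad\tilde V_\gamma(\pi,\pi')=\mathbb E_n\big[\psi_\gamma(Y_\pi)-\psi_\gamma(\bar Y)\big].$$

**Lemma 2.** *For all $\pi,\pi'$,*
$$v(\pi)-v(\pi')=V(\pi,\pi')-V(\pi',\pi),$$
$$(1+\gamma b)^2\big(\tilde v_\gamma(\pi)-\tilde v_\gamma(\pi')\big)=\tilde V_\gamma(\pi,\pi')-\tilde V_\gamma(\pi',\pi).$$
*On every dataset, $\tilde V_\gamma(\pi,\pi')$ is nonincreasing in $\gamma$. Its bias $V(\pi,\pi')-\mathbb E\tilde V_\gamma(\pi,\pi')$ equals $\gamma C_{\gamma,b}(\pi,\pi')$, which is nonnegative and nondecreasing in $\gamma$.*

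The next lemma carries the asymmetric tail bounds of Gabbianelli et al. over to these one-sided parts. Its failure probability does not depend on the number of levels.

**Lemma 3.** *Fix $\pi,\pi'$ and $b$. With probability at least $1-4e^{-L}$, for all $j$ with $\gamma_jb\le1/2$,*
$$-2\gamma_jC_{\gamma_j,b}(\pi,\pi')-\tau_j\ \le\ \tilde V_{\gamma_j}(\pi,\pi')-V(\pi,\pi')\ \le\ \tau_j.$$

Both lemmas are proved in Appendix A.

**Proof of Theorem 1.** For each $\pi^*$, fix a deterministic index $j_0$ and a center $b\le1/(2\gamma_{j_0})$. Apply Lemma 3 with this center to $(\pi^*,\pi)$ and $(\pi,\pi^*)$ for every $\pi$. Over all $\pi^*$, the failure probability is at most $8|\Pi|^2e^{-L}=\delta$. We work on the complementary event and fix $\pi^*$.

Write $B=\gamma_{j_0}C^{\rm loc}_{\gamma_{j_0},b}(\pi^*)$ and $\Delta(\pi)=v(\pi^*)-v(\pi)$. By Lemma 2 and the definition of a rival,
$$\gamma_iC_{\gamma_i,b}(\pi^*,\pi)\le\max\{B,\Delta(\pi)/4\}\qquad\text{for all }i\ge j_0\text{ and }\pi\in\Pi.\tag{8}$$
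Let $j\ge j_0$ be the largest index with $\tau_j\le\max\{\tau_{j_0},2B/5\}$, and let $\rho=\max\{20\tau_j,2B\}$. Then
$$\rho\le\max\{20\tau_{j_0},8B\},\qquad\rho\le5\tau_l\quad\text{for all }l>j.\tag{9}$$

For $i\ge j$, let $D_i(\pi)=(1+\gamma_ib)^2(\tilde v_{\gamma_i}(\pi^*)-\tilde v_{\gamma_i}(\pi))$. The prefactor lies in $[1,9/4]$. Call $\pi$ *safe at level $i$* if $D_i(\pi)+2\tau_i\le\rho$. We claim that such a policy satisfies
$$\Delta(\pi)\le2\rho\qquad\text{and}\qquad D_l(\pi)\le2\rho+\tau_l\quad\text{for all }l>i.\tag{10}$$
To see this, set $H=V(\pi^*,\pi)-\tilde V_{\gamma_i}(\pi,\pi^*)+\tau_i$. The upper bound in Lemma 3 gives $\Delta(\pi)\le H$. The lower bound and (8) give
$$H\le D_i(\pi)+2\tau_i+2\gamma_iC_{\gamma_i,b}(\pi^*,\pi)\le\rho+\max\{\rho,H/2\}.$$
Hence $H\le2\rho$. For $l>i$, the upper bound in Lemma 3 and the monotonicity in Lemma 2 give
$$D_l(\pi)=\tilde V_{\gamma_l}(\pi^*,\pi)-\tilde V_{\gamma_l}(\pi,\pi^*)\le V(\pi^*,\pi)+\tau_l-\tilde V_{\gamma_i}(\pi,\pi^*)\le H+\tau_l.$$
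This proves (10).

We now show by induction on $l\ge j$ that $\hat\pi_l$ is safe at some level in $\{j,\dots,l\}$. By construction, $\hat\pi_j$ maximizes $\tilde v_{\gamma_j}$ to within $8\tau_j$. Thus $D_j(\hat\pi_j)+2\tau_j\le20\tau_j\le\rho$. For $l>j$, there is nothing to prove if $\hat\pi_l=\hat\pi_{l-1}$. Otherwise the replacement rule, (10) and (9) give
$$D_l(\hat\pi_l)+2\tau_l\le D_l(\hat\pi_{l-1})-6\tau_l\le2\rho-5\tau_l\le\rho.$$

The output is therefore safe at some level, so $\mathfrak R_n(\pi^*)\le2\rho\le\max\{40\tau_{j_0},16B\}$. Choosing each pair $(j_0,b)$ within $\eta$ of the infimum proves the first claim up to an additive $\eta$. The events on which this regret bound holds decrease as $\eta\downarrow0$, which removes $\eta$.

For (5), the bound is trivial if $\gamma<\gamma_k$. Otherwise some level lies in $[\gamma/4,\gamma]$. We apply the first claim at that level, noting that $\gamma C^{\rm loc}_{\gamma,b}(\pi^*)$ is nondecreasing in $\gamma$ by Lemma 2. ∎

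## 5 Fast rates under single-policy coverage

Let $\pi^*$ be a best policy in $\Pi$, let $A^*\sim\pi^*(\cdot|X)$, and write $\mathrm{TV}(\pi^*,\pi)=\mathbb E\sum_a(\pi^*(a|X)-\pi(a|X))_+$. For $p\in[1,\infty]$, $\beta\in(0,1]$ and $M,G\ge1$, consider the conditions
$$\left\|\frac1{\mu(A^*|X)}\right\|_{L^p}\le M,\qquad\mathrm{TV}(\pi^*,\pi)\le\big(G\,(v(\pi^*)-v(\pi))\big)^\beta\quad\text{for all }\pi\in\Pi.\tag{11}$$
The first concerns the coverage of $\pi^*$ alone. The second is a margin condition within the class, and it does not require $\pi^*$ to choose the best action in each context. Set $\theta=\beta(1-1/p)$.

**Theorem 4.** *(a) Under (11), linear PIWO-LC with the default grid satisfies, with probability at least $1-\delta$,*
$$\mathfrak R_n(\pi^*)=O\left(\Big(\frac{MG^\theta L}{n}\Big)^{1/(2-\theta)}\right).$$

*(b) Let $M,G\ge4$, let $d\ge1$ be an integer, and let $n\ge dMG^2$. For every learner, there is an instance satisfying (11) with $|\Pi|=2^d$ on which, with probability at least $1/8$,*
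$$\mathfrak R_n(\pi^*)\ge\frac1{512}\Big(\frac{MG^\theta d}{n}\Big)^{1/(2-\theta)}.$$

The algorithm is thus minimax optimal without knowing $p$, $\beta$, $M$ or $G$. For every $p>1$ the rate is polynomially faster than (1)–(3). For example, $\beta=1$ gives $n^{-2/3}$ when $p=2$, and $MGL/n$ when $p=\infty$. Part (b) is proved in Appendix A.

**Proof of Theorem 4(a).** We may assume $L\le n$. Let $\rho=(MG^\theta L/n)^{1/(2-\theta)}\ge L/n$ and $\gamma=L/(8n\rho)\le1/8$. By (4), Hölder's inequality and (11),
$$C_{\gamma,0}(\pi^*,\pi)\le M\,\mathrm{TV}(\pi^*,\pi)^{1-1/p}\le M\big(G(v(\pi^*)-v(\pi))\big)^\theta.$$
If $\pi$ is a rival, then $B=\gamma C_{\gamma,0}(\pi^*,\pi)$ satisfies
$$B\le\gamma M(4GB)^\theta\le\tfrac12\rho^{1-\theta}B^\theta.$$
This forces $B\le\rho$. Both terms of (5) are therefore $O(\rho)$. ∎

## 6 How many oracle calls are needed?

Suppose that only $k$ calls are allowed, and that we wish to compete with all policies satisfying $C(\pi^*)\le\bar C$. Run linear PIWO-LC with $\gamma_j=\lambda^{1/2-j}\sqrt{L/n}$, where $\lambda=\max\{4,\bar C^{1/(2k)}\}$. Since $C(\pi^*)\ge1$, some level is within a factor $\sqrt\lambda$ of $\sqrt{L/(nC(\pi^*))}$. Theorem 1 gives
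$$\mathfrak R_n(\pi^*)\le320\,\bar C^{1/(4k)}\sqrt{\frac{C(\pi^*)L}{n}}.\tag{12}$$

We show that no other use of the oracle does better. A *$k$-call learner* sees the data, $\mu$, the context distribution and a bound $N\ge|\Pi|$. Its only access to $\Pi$ is through $k$ CSC calls, which may be randomized, adaptive and made on arbitrary inputs. The oracle returns a full description of the first maximizer in a fixed ordering of $\Pi$. The learner may output any policy, inside or outside $\Pi$.

**Theorem 5.** *Let $k\ge1$, $\bar C\ge2$, $N\ge(4k)^{16}\bar C^4$ and $n\ge\bar C^{5/2}\log N$. For every $k$-call learner, there are a two-action instance with $\mu\ge1/\bar C$, a class of at most $N$ deterministic policies, and a comparator $\pi^*$ in that class such that, with probability at least $1/(4k+4)$,*
$$\mathfrak R_n(\pi^*)\ge\frac1{120}\,\bar C^{1/(4k)}\sqrt{\frac{C(\pi^*)\log N}{n}}.$$

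This matches (12) whenever $1/N\le\delta<1/(4k+4)$. Taking $N=n^3$ and $\bar C=(n/\log N)^{2/5}$, the loss is a factor $(n/\log N)^{1/(10k)}$ for large $n$ and $k\le\log n$. So any fixed number of calls loses a power of $n$. Achieving regret $O(\sqrt{C(\pi^*)L/n})$ at $\delta=1/n$ requires $\Omega(\log n)$ calls.

The proof, in Appendix A, hides a good policy at one of $k+1$ coverage scales among many worthless decoys. If a query were likely to expose the good policy at two different scales, it would also give a high score to a random splice of the two. Such a splice is statistically close to a decoy, so some decoy would win instead. Each call can therefore search only one scale.

## 7 Discussion

**Stochastic classes.** For stochastic policies, (6) uses the direct version, whose objective is not linear in $\pi$ and can be maximized by enumeration. The next result, proved in Appendix A, shows that a CSC oracle cannot deliver (6).

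**Proposition 6.** *For every $n$ and every learner that accesses $\Pi$ through any finite number of CSC calls, there is an instance with $|\Pi|\le100n^2+1$ and a comparator with $\pi^*/\mu\le4$ such that $\mathbb E\,\mathfrak R_n(\pi^*)\ge1/10$.*

**Control variates.** Theorem 1 uses only that the variables $Y_\pi$ are nonnegative and integrable, and that their differences have the right means. It therefore also holds with $Y_\pi+1-R$ in place of $Y_\pi$, and the linear version remains a CSC problem. For supported $\pi^*$, the center $b=1$ then gives a local ratio of at most $\mathbb E(Y_{\pi^*}-R)^2$. In the linear version, this is the quantity in the adjusted logarithmic smoothing bound of Haddouche and Sakhi (2026). For finite classes and a fixed behavior policy, we thus obtain a local, tuning-free form of that bound too.

**Limitations.** Our constants are much larger than those in (1) and (2), and we have not optimized them. We treat only finite classes and independent data. The lower bounds are minimax statements and do not assert that (5) is tight on every instance.

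## References

- A. Bibaut, A. Chambaz, M. Dimakopoulou, N. Kallus and M. van der Laan. Risk minimization from adaptively collected data: guarantees for supervised and policy learning. NeurIPS, 2021.
- G. Gabbianelli, G. Neu and M. Papini. Importance-weighted offline learning done right. ALT, 2024. arXiv:2309.15771.
- S. Girard, A. Bibaut, J.-J. Vie, A. Gretton, N. Kallus and H. Zenati. Fast best-in-class regret for contextual bandits. UAI, 2026. arXiv:2510.15483.
- M. Haddouche and O. Sakhi. Sequential off-policy learning with logarithmic smoothing. AISTATS, 2026. arXiv:2506.10664.
- T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 2018.
- T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS, 2014.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.
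- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
- A. M. Metelli, A. Russo and M. Restelli. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. NeurIPS, 2021.
- G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
- J. J. Ryu, J. Kwon, B. Koppe and K.-S. Jun. Improved offline contextual bandits with second-order bounds: betting and freezing. COLT, 2025. arXiv:2502.10826.
- O. Sakhi, I. Aouali, P. Alquier and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS, 2024. arXiv:2405.14335.
- Y. Su, P. Srinath and A. Krishnamurthy. Adaptive estimator selection for off-policy evaluation. ICML, 2020.
- A. Swaminathan and T. Joachims. Batch learning from logged bandit feedback through counterfactual risk minimization. *JMLR*, 2015.
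- A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 2004.
- L. Wang, A. Krishnamurthy and A. Slivkins. Oracle-efficient pessimism: offline policy optimization in contextual bandits. AISTATS, 2024. arXiv:2306.07923.

## Appendix A. Omitted proofs

### A.1 The proof of Lemma 2

Write $h=h_{\gamma,b}$. All expectations are finite, because $0\le\gamma h(y)\le y+\gamma b^2$ for $y\ge0$. In both versions,
$$\mathbb EY_\pi=v(\pi)-\mathbb E\sum_{a:\,\mu(a|X)=0}\pi(a|X)r(X,a).$$
Hence $v(\pi)-v(\pi')=\mathbb E[Y_\pi-Y_{\pi'}]+u(\pi,\pi')-u(\pi',\pi)$. Since $\bar Y$ is symmetric in the two policies, this gives the first identity, and (7) gives the second.

Also by (7),
$$\psi_\gamma(Y_\pi)-\psi_\gamma(\bar Y)=Y_\pi-\bar Y-\gamma\big(h(Y_\pi)-h(\bar Y)\big),$$
which gives the formula for the bias. Finally,
$$\gamma\big(h(Y_\pi)-h(\bar Y)\big)=\int_{\bar Y}^{Y_\pi}\left[1-\Big(\frac{1+\gamma b}{1+\gamma y}\Big)^2\right]dy.$$
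The integrand has the sign of $y-b$, and its absolute value is nondecreasing in $\gamma$. The median $\bar Y$ lies between $b$ and $Y_\pi$. So the oriented integral is nonnegative and nondecreasing in $\gamma$, which proves the remaining claims. ∎

### A.2 The proof of Lemma 3

Fix $\gamma=\gamma_j$ with $\gamma b\le1/2$. Write $\psi=\psi_\gamma$, $h=h_{\gamma,b}$ and $W=\psi(Y_\pi)-\psi(\bar Y)$. For $y\ge0$ with $y\ne b$, differentiation gives
$$\frac{(\psi^2)'(y)}{h'(y)}=\frac{2(1+\gamma b)^3}{(1+\gamma y)(2+\gamma b+\gamma y)}\in[0,3].$$
The function $\psi$ is increasing and vanishes at $b$, so $\psi(\bar Y)$ lies between $0$ and $\psi(Y_\pi)$. Therefore
$$W^2\le\psi(Y_\pi)^2-\psi(\bar Y)^2\le3\big(h(Y_\pi)-h(\bar Y)\big).$$
Moreover, $W$ lies between $0$ and $\psi(Y_\pi)$. It thus belongs to $\psi([0,\infty))$, an interval of length $(1+\gamma b)^2/\gamma\le9/(4\gamma)$.

Let $\xi_t=\gamma(\mathbb E[W\mid Z=Z_t]-\mathbb EW)$, $S_j=\sum_t\xi_t$ and $x_j=n\gamma^2C_{\gamma,b}(\pi,\pi')$. The $\xi_t$ are independent and centered, with $|\xi_t|\le9/4$. By Jensen's inequality, $n\mathbb E\xi_t^2\le3x_j$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{\pm S_j/4}\le e^{3x_j/16}$.

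By the bias formula in Lemma 2, the claim at level $j$ is equivalent to $|S_j|\le x_j+4L$. Apply Markov's inequality to $\cosh(S_j/4)-1$, and use $\cosh z-1\ge e^z/4$ for $z\ge\log4$:
$$\mathbb P\big(|S_j|>x_j+4L\big)\le\frac{e^{3x_j/16}-1}{\cosh(x_j/4+L)-1}\le4e^{-L}\big(e^{-x_j/16}-e^{-x_j/4}\big).$$
Lemma 2 and $\gamma_{j+1}\le\gamma_j/4$ imply $x_{j+1}\le x_j/4$. The intervals $(x_j/16,x_j/4)$ are therefore disjoint. The differences $e^{-x_j/16}-e^{-x_j/4}$ consequently sum to at most $\int_0^\infty e^{-x}dx=1$, and a union bound finishes the proof. ∎

### A.3 The proof of Theorem 4(b)

We use Assouad's method. Set
$$\rho=\Big(\frac{MG^\theta d}{64n}\Big)^{1/(2-\theta)},\qquad q=(G\rho)^\beta,\qquad g=\frac\rho q,\qquad m=\frac{2q^{1/p}}M.$$
Since $(G\rho)^{2-\theta}=dMG^2/(64n)\le1$, we have $q\le1$, $g\le1/G\le1/4$ and $m\le1/2$.

There are two actions. Context $0$ has mass $1-q$; there $\mu$ always plays action $0$, and both actions pay $1/2$. Each context $i\in\{1,\dots,d\}$ has mass $q/d$ and $\mu(1|i)=m$. At context $i$, action $0$ pays $1/2$ and action $1$ pays a Bernoulli reward with mean $1/2+\sigma_ig$, where $\sigma\in\{\pm1\}^d$. The class consists of the $2^d$ deterministic policies that play action $0$ at context $0$.

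The norm in (11) is at most $1+q^{1/p}/m\le M$. A policy that disagrees with $\pi^*$ on mass $q'\le q$ loses $gq'$. The inequality $q'\le(Ggq')^\beta$ is an equality at $q'=q$, so it holds for all smaller $q'$. Thus (11) is satisfied.

Flipping one sign changes the law of the data by a Kullback–Leibler divergence of at most
$$n\cdot\frac qd\cdot m\cdot16g^2=\frac{32n\rho^{2-\theta}}{dMG^\theta}=\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Under a uniform $\sigma$, the output therefore plays the wrong action at each context $i$ with probability at least $1/4$. So some $\sigma$ has expected regret at least $\rho/4$. The regret never exceeds $\rho$, so it is at least $\rho/8$ with probability at least $1/8$. ∎

### A.4 The proof of Theorem 5

We construct a random instance and bound the failure probability on average. Some realization then has the stated property.

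**The instance.** Contexts are uniform on $\{1,\dots,D\}$, with $D$ chosen large at the end. Let $\mu(1|x)=m=1/\bar C$, and draw independent uniform signs $\sigma(x)$. Action $0$ pays $1/2$ and action $1$ pays $(1+\sigma(x))/2$. Identify a deterministic policy with the set $S$ on which it plays action $1$. Then
$$v(S)=\frac12+\frac1{2D}\sum_{x\in S}\sigma(x),\qquad C(S)\le2+\frac{|S|}{Dm}.$$
Set
$$T=\lfloor\bar C^{1/(2k)}\rfloor,\qquad q_j=\tfrac12T^{-2j}\quad(0\le j\le k),\qquad\eta^2=\frac{T\log N}{64nm}.$$
The assumption on $n$ gives $\eta^2\le m/2\le q_j\le1/2$.

Draw $J$ uniformly from $\{0,\dots,k\}$. Given $J$ and $\sigma$, the comparator $S^*$ contains each $x$ independently with probability $q_J+\eta\sqrt{q_J}\,\sigma(x)$.

For $i<j$, let $\alpha_{ij}=T^{-(j-i)}$ and $q_{ij}=\alpha_{ij}q_i+(1-\alpha_{ij})q_j$. Let $Q_{ij}$ be the law of a set that contains each context independently with probability $q_{ij}$. For each of the at most $k^2$ pairs, draw $\lfloor(N-1)/k^2\rfloor$ *decoys* from $Q_{ij}$, independently of everything else. The class lists the decoys first and $S^*$ last.

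Let $O$ be the set of contexts logged with action $1$. The data reveal $\sigma$ only on $O$, and $|O|\le2nm$ with probability at least $1/2$ by Markov's inequality. Condition on such data and on the learner's random seed. Given $J=j$, the set $S^*$ is independent of the decoys and has a product law $P_j$. Its inclusion probabilities are $q_j+\eta\sqrt{q_j}\,\sigma(x)$ on $O$ and $q_j$ elsewhere.

**Splicing two scales.** A *halfspace* is a family $\mathcal H=\{S:g(S)>c\}$, where $g(S)=\sum_{x\in S}g(x)$. We claim that for every halfspace and all $i<j$,
$$\min\{P_i(\mathcal H),P_j(\mathcal H)\}>\frac1{4k}\quad\Longrightarrow\quad Q_{ij}(\mathcal H)\ge N^{-1/2}.\tag{13}$$

Write $\alpha=\alpha_{ij}\ge\bar C^{-1/2}$, and note that $1/\alpha$ is an integer. Draw $S\sim P_i$ and $S'\sim P_j$ independently. Color the contexts independently and uniformly with $1/\alpha$ colors. For each color $\ell$, let $S_\ell$ agree with $S$ on the contexts of color $\ell$ and with $S'$ elsewhere.

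The average of $g(S_\ell)$ over the colors is $\alpha g(S)+(1-\alpha)g(S')$. So if $S$ and $S'$ both lie in $\mathcal H$, then some $S_\ell$ does. The sets $S_\ell$ share a common law $P$, and a union bound over the colors gives $P(\mathcal H)\ge\alpha/(4k)^2$.

The law $P$ is a product. Its inclusion probabilities equal $q_{ij}$ outside $O$. On $O$ they differ from $q_{ij}$ by
$$\eta\big(\alpha\sqrt{q_i}+(1-\alpha)\sqrt{q_j}\big)\le2\eta\sqrt{q_j}.$$
Since $Tq_j\le\alpha q_i\le q_{ij}\le1/2$, we have
$$\mathbb E_{Q_{ij}}\Big(\frac{dP}{dQ_{ij}}\Big)^2\le\Big(1+\frac{4\eta^2q_j}{q_{ij}(1-q_{ij})}\Big)^{|O|}\le\exp\Big(\frac{16nm\eta^2}T\Big)=N^{1/4}.$$
The Cauchy–Schwarz inequality now gives
$$Q_{ij}(\mathcal H)\ge P(\mathcal H)^2N^{-1/4}\ge\bar C^{-1}(4k)^{-4}N^{-1/4}\ge N^{-1/2},$$
which proves (13).

**Each call searches one scale.** Consider the *null run*, in which the oracle optimizes over the decoys only. Up to an additive constant, the $s$-th query is a linear function $g_s$ of the set. Let $\mathcal H_s$ be the halfspace of sets that score strictly more than the returned decoy. It contains no decoy.

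We show that, with probability at least $0.99$, $Q_{ij}(\mathcal H_s)<N^{-1/2}$ for all $s,i,j$. The argument is a sample compression bound (Littlestone and Warmuth, 1986). Fix a sequence of $s\le k$ decoy indices, and give these decoys to the learner as its first $s$ answers. If the answers are inconsistent, define its behavior arbitrarily. The $s$-th query and answer determine a halfspace that is independent of all other decoys.

At least $N/(2k^2)$ of the other decoys have law $Q_{ij}$. So the probability that the halfspace has $Q_{ij}$-measure at least $N^{-1/2}$ and contains no decoy is at most $\exp(-\sqrt N/(2k^2))$. There are at most $k^3N^k\le N^{k+1}$ choices of sequence and pair. Using $k\le N^{1/16}/4$ and $\log N\le4N^{1/4}$, the total probability is at most
$$\exp\big(2N^{5/16}-8N^{3/8}\big)<0.01.$$

On the complementary event, (13) shows that each $\mathcal H_s$ has $P_j(\mathcal H_s)>1/(4k)$ for at most one $j$. There are $k$ calls and $k+1$ scales, so some $j$ satisfies $P_j(\bigcup_s\mathcal H_s)\le1/4$. The null run is independent of $J$. Removing the conditioning,
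$$\mathbb P\Big(S^*\notin\bigcup_s\mathcal H_s\Big)\ge\frac12\cdot0.99\cdot\frac1{k+1}\cdot\frac34\ge\frac1{3(k+1)}.$$
On this event the real run coincides with the null run, by induction over the calls.

**The regret.** The output $\hat\pi_0$ of the null run is a function of the data, the seed and the decoys. Given these, the signs outside $O$ are independent and uniform. Thus $v(\hat\pi_0)-1/2$ is the sum of a term bounded by $n/(2D)$ and a centered term of variance at most $1/(4D)$.

As $D\to\infty$, both $v(S^*)-1/2-\eta\sqrt{q_J}/2$ and $|S^*|/D-q_J$ tend to zero in probability. Recall that $q_J/m\ge1/2$. For large $D$, outside an event of probability $1/(12(k+1))$, we therefore have $C(S^*)\le6q_J/m$ and
$$v(S^*)-v(\hat\pi_0)\ge\frac{\eta\sqrt{q_J}}4=\frac1{32}\sqrt{\frac{Tq_J\log N}{mn}}\ge\frac{\bar C^{1/(4k)}}{120}\sqrt{\frac{C(S^*)\log N}n}.$$
The last step uses $T\ge\bar C^{1/(2k)}/2$. The real run suffers this regret with probability at least $\frac1{3(k+1)}-\frac1{12(k+1)}=\frac1{4(k+1)}$. ∎

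### A.5 The proof of Proposition 6

Take one context, $K=100n^2$ actions and a uniform $\mu$. Rewards are Bernoulli. Each action is independently *good* (mean $3/4$) or *bad* (mean $1/4$), with equal probability. The class lists the $K$ point masses, followed by the policy $\pi^*$ that is uniform on the good actions (or on all actions if none is good).

Every linear objective is maximized by a point mass, so the oracle reveals nothing about the rewards. With probability at least $1-1/200$, no action is logged twice. In that case every action has posterior mean at most $5/8$. Hence $\mathbb E[3/4-v(\hat\pi)]\ge1/8-1/200$.

By Hoeffding's inequality, fewer than $K/4$ actions are good with probability at most $e^{-K/8}<1/200$. So some instance with at least $K/4$ good actions has expected regret at least $1/8-1/100>1/10$. On that instance, $\pi^*/\mu\le4$. ∎
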